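# Detecting Weak Displacement Shifts toward an Unknown Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ comes either from a known distribution $P$ or from the point at time $\epsilon$ on the Wasserstein geodesic from $P$ to a target $Q$. Hur and Liang showed that, on the line, a Wasserstein test has its phase transition at $\epsilon\asymp n^{-1/2}$. We determine the boundary for the best possible test when $Q$ is not known exactly. The results hold locally around each target, in every dimension, with no regularity assumption on the transport map. On the line, the exponent is $\max\{1/2,1-\sigma\}$, where $\sigma$ is the Hölder exponent of the map. In $\mathbb R^d$, if the map tears the null apart, as it does whenever $Q$ has separated clusters, a known target is detectable at $1/n$. For an unknown target the boundary becomes $\log n/n$ for $d=1$, $n^{-2/3}$ for $d=2$, logarithmically below $n^{-1/2}$ for $d=3$, and $n^{-1/2}$ for $d\ge4$. For planar supports without holes, the boundary is $n^{-1/2}$ if the support is convex and $n^{-2/3}$ if it is not. A single test that uses no information about $Q$ attains all the upper bounds.

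## 1 Introduction

Let $P$ be a distribution on $\mathbb R^d$ with density $p$. Let $\nabla\varphi$, with $\varphi$ convex, be the optimal transport map from $P$ to a target $Q$ (Brenier, 1991). The displacement interpolation of McCann (1997) is
$$P^Q_\epsilon=\big((1-\epsilon)\mathrm{Id}+\epsilon\nabla\varphi\big)_\#P .$$
Hur and Liang (2023) proposed it as a model of weak, heterogeneous responses in a population, and posed the problem
$$H_0:X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}P\qquad\text{vs.}\qquad H_1:X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}P^Q_\epsilon,\qquad \epsilon=\epsilon_n\to0. \tag{1}$$
For $d=1$ and Lipschitz transport maps, they found the limiting power of a weighted Wasserstein test, which changes phase at $\epsilon\asymp n^{-1/2}$.

Their point of comparison is the mixture model $(1-\epsilon)P+\epsilon Q$. The central results for that model concern all tests: there is a boundary below which every test fails, and higher criticism reaches it without knowing the alternative. This paper develops the corresponding theory for (1). Two features are new. The boundary can lie polynomially below $n^{-1/2}$. And an arbitrarily small uncertainty about $Q$ can cost a power of $n$, after which complete ignorance of $Q$ costs nothing further in the exponent.

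### 1.1 Displacement interpolation as thinning

In the settings below, $P_\epsilon^Q\le(1+C\epsilon)P$. A weak displacement therefore cannot create a peak, but it can create a void. If $Q$ has two separated clusters, an empty slab of width about $\epsilon$ opens along a hypersurface. A statistician who knows $Q$ knows where the slab is, and notices its $n\epsilon$ missing points once $\epsilon\gg1/n$.

Otherwise the slab has to be searched for. Convexity of $\varphi$ gives the hypersurface two derivatives in a weak sense, so it has about $\exp(\epsilon^{-(d-1)/2})$ distinguishable positions. Balancing this entropy against $n\epsilon$ suggests the rate $n^{-2/(d+1)}$, which competes with the rate $n^{-1/2}$ of smooth statistics. We prove that this picture is correct around every target.

### 1.2 Problem description

We use two settings. The first is essentially that of Hur and Liang, without their Lipschitz condition on the map.

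**Assumption 1.** Here $d=1$, the density $p$ is Lipschitz and bounded away from $0$ on $[0,1]$ and vanishes elsewhere, and $Q\ne P$ is any distribution on $[0,1]$.

**Assumption 2.** Here $d\ge1$ and $p=e^{-V}$, where $V:\mathbb R^d\to\mathbb R$ is convex with at most polynomial growth. The target $Q$ is any compactly supported distribution, and $K$ denotes its support.

Assumption 2 covers Gaussian, logistic and Laplace nulls. For the lower bounds we reveal the target up to a small fixed tolerance $\eta\in(0,1/2]$. Under Assumption 1, the true target $Q'$ lies in
$$\mathcal N_\eta(Q)=\{Q':(1-\eta)Q\le Q'\le(1+\eta)Q\}.$$
Under Assumption 2, it lies in
$$\mathcal M_{\eta,m}(Q)=\{Q'\text{ on }(\operatorname{conv}K)^\eta:\ W_2(Q',Q)\le\eta,\ \ Q'(K^\eta)\ge1-m\},$$
where $A^\eta$ is the closed $\eta$-neighborhood of $A$. The parameter $m=m_n\in[0,1/2]$ allows some mass to fill the gaps of $K$. The main case is $m=0$.

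We call a class of targets *undetectable* if, for every sequence of tests, the Type I error plus the largest Type II error over the class has lower limit at least $1$. A test *detects* the class if its largest Type II error tends to $0$.

### 1.3 Related literature

**Sparse mixtures and Wasserstein tests.** The boundary for sparse mixtures and its adaptive attainment are due to Ingster (1997) and Donoho and Jin (2004); see also Cai and Wu (2014). Hallin, Mordant and Segers (2021) study the multivariate Wasserstein test, whose null fluctuations on the torus were recently found by Feng and Mordant (2026) and Feng (2026). Like Hur and Liang (2023), these last three papers analyze one statistic.

**Geometric detection.** Our test is a penalized scan, in the tradition of Rivera and Walther (2013) for intervals, and of Arias-Castro, Donoho and Huo (2006) and Arias-Castro, Candès and Durand (2011) for thin sets. Gaps between clusters are studied by Arias-Castro (2011) and Efimov, Adamyan and Spokoiny (2019). In that literature the geometry of the anomaly is assumed. Here it must be derived from an arbitrary optimal transport map.

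**Unpredictable priors.** Arias-Castro, Candès, Helgason and Zeitouni (2008) obtained detection lower bounds from the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). We adapt their idea to random convex potentials. Our moment estimate is a form of Berman's (1973) local nondeterminism argument.

**Singularities of optimal transport.** The role of convex supports goes back to Caffarelli (1992), and planar singular sets are described by Figalli (2010). Zajíček (1979) showed that singularities of convex functions lie on graphs of differences of convex functions. Kitagawa and McCann (2019) applied this to tears in optimal transport and proved stability results for them. We use the same construction and prove the quantitative form we need.

**Notation.** We write $Pu=\int u\,dP$, $P_n$ for the empirical measure, $|A|$ for Lebesgue measure, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Throughout, $\epsilon\le1/2$. Positive constants $c,C,q$ may change from line to line. They may depend on $P,Q,\eta$, but not on $n,\epsilon,m$ or $Q'$.

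## 2 Main Results

**Testing procedure.** We look for a deficit of observations over a fixed countable family of functions.

**Definition 1.** The dictionary $\mathcal D$ consists of the following $[0,1]$-valued functions.

1. The functions $\frac12\pm v/(2\|v\|_\infty)$, where $v\neq0$ ranges over a countable $C^1$-dense subset of $C_c^\infty(\mathbb R^d)$.
2. If $d=1$, the indicators of $[k2^{-j},(k+2)2^{-j}]$ for $j\ge0$ and $k\in\mathbb Z$.
3. If $d\in\{2,3\}$, the indicators of the slabs
$$\{(s,t)\in\Omega\times[-r,r]:|t-g(s)|\le M2^{-l}\},\qquad M,j,l\in\mathbb N,\quad g\in\mathcal G_{j,l}.$$

In item 3, $(s,t)$ are orthonormal coordinates and $\Omega\subset\mathbb R^{d-1}$ is a cube. The boxes $\Omega\times[-r,r]$ range over a countable family that is dense in position, orientation and size. View the doubled cube $2\Omega$ as a torus, and write $g=\sum_{i\ge0}g_i$, where $g_0$ is constant and $g_i$ carries the integer frequencies $2^{i-1}\le|k|_\infty<2^i$. Then $\mathcal G_{j,l}$ is a smallest $2^{-l}$-net in $L^2$ of
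$$\Big\{\textstyle\sum_{i\le j}g_i:\ \|g_i\|_2\le2^{-l}8^{j-i}\Big\}.$$

Each $u\in\mathcal D$ has a few integer labels: the index of $v$ or of the box, and those of $j,k,l,M$ that occur. Let $\ell(u)$ be $C+2\sum\log(1+|\text{label}|)$, plus $\log\#\mathcal G_{j,l}$ for a slab. Fix $C\ge1$ so that $\sum_ue^{-\ell(u)}\le1$. Given $\alpha\in(0,1)$, the **deficit test** rejects $H_0$ when
$$P_nu<Pu-\sqrt{2\,Pu\,\big(\ell(u)+\log(1/\alpha)\big)/n}\qquad\text{for some }u\in\mathcal D. \tag{2}$$
It has level at most $\alpha$ for every $n$, and it does not depend on $Q,\epsilon,\eta$ or $m$.

**Phase transition on the line.** Under Assumption 1, let
$$\omega(h)=\sup\{|I|:I\subset(0,1)\text{ an open interval},\ Q(I)\le h\}.$$
This is a modulus of continuity for the quantile function of $Q$, in which gaps at the endpoints count as jumps. The signal at scale $2^{-j}$ is
$$\kappa_j(\epsilon)=2^{j/2}\min\{\epsilon\,\omega(2^{-j}),\,2^{-j}\},\qquad j\ge0 .$$

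**Theorem 1.** *Under Assumption 1, there is $\eta_0>0$ such that the following hold for each $\eta\in(0,\eta_0]$.*

*(i) If $\sqrt n\,\sup_j\kappa_j(\epsilon_n)/\sqrt{j+1}\to\infty$, the deficit test detects $\mathcal N_\eta(Q)$.*

*(ii) If $\sqrt n\,\sum_j\kappa_j(\epsilon_n)\to0$, then $\mathcal N_\eta(Q)$ is undetectable.*

**Remark 1.** Since $\kappa_0=\epsilon$ and $\kappa_j\le2^{-j/2}$, the two quantities differ by at most a factor $C\log^{3/2}(1/\epsilon)$, whatever $Q$ is. If $\omega(h)=h^{\sigma+o(1)}$ and $\epsilon_n=n^{-\beta}$, the transition is at
$$\beta^*=\max\{1/2,\ 1-\sigma\}.$$
If $\sum_j2^{j/2}\omega(2^{-j})<\infty$, and in particular if $\sigma>1/2$, the boundary is exactly of order $n^{-1/2}$.

**Remark 2.** Any known singular target is detectable as soon as $n\epsilon_n\to\infty$ (Section A.6). Let the quantile function of $Q$ be the middle-thirds Cantor function. Every member of $\mathcal N_\eta(Q)$ is singular, yet $\sigma=\log2/\log3>1/2$. An arbitrarily small tolerance thus moves the boundary from $1/n$ to $n^{-1/2}$.

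**Phase transition in $\mathbb R^d$.** We now work under Assumption 2.

**Definition 2.** The target $Q$ is *torn* if, for some $x$, the subdifferential $\partial\varphi(x)$ is a nondegenerate segment not contained in $K$.

This can often be read off from the support.

**Proposition 1.** *(a) If $K$ is disconnected, then $Q$ is torn. If $K$ is convex, then $Q$ is not torn.*

*(b) Let $d=2$. If $Q$ is not torn, every point of $\operatorname{conv}K\setminus K$ is interior to some $\partial\varphi(x)$. Consequently, when $\mathbb R^2\setminus K$ is connected, $Q$ is torn if and only if $K$ is not convex.*

For $h\in(0,1]$, define the following functions.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $\overline\tau_d(h)$ | $h\log(e/h)$ | $\sqrt h$ | $\log^{-1/2}(e/h)$ | $1$ |
| $\underline\tau_d(h)$ | $h\log(e/h)$ | $\sqrt h$ | $\log^{-2}(e/h)$ | $1$ |

**Theorem 2.** *Under Assumption 2, there is $\eta_0>0$ such that the following hold for each $\eta\in(0,\eta_0]$. Put $h_n=\epsilon_n+m_n$ and $\mathcal M=\mathcal M_{\eta,m_n}(Q)$.*

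*(i) The deficit test detects $\mathcal M$ if $n\epsilon_n^2\to\infty$. If $Q$ is torn, it does so whenever $n\epsilon_n^2/\overline\tau_d(h_n)\to\infty$.*

*(ii) For every $Q$, the class $\mathcal M$ is undetectable if $n\epsilon_n^2/\underline\tau_d(h_n)\to0$.*

*(iii) If $K$ is convex, $\mathcal M$ is undetectable when $n\epsilon_n^2\to0$. If $d=2$ and $Q$ is not torn, $\mathcal M$ is undetectable when $n\epsilon_n^2\log(1/\epsilon_n)\to0$.*

**Remark 3.** For $m=0$, this determines the exponent for every target in every dimension. It is $1/2$ if $Q$ is not torn. If $Q$ is torn, the boundaries are as follows; the first row is proved in Section A.7.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| target known | $1/n$ | $1/n$ | $1/n$ | $1/n$ |
| target unknown | $\dfrac{\log n}{n}$ | $n^{-2/3}$ | between $\dfrac{n^{-1/2}}{\log n}$ and $\dfrac{n^{-1/2}}{(\log n)^{1/4}}$ | $n^{-1/2}$ |

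So for separated clusters, the rate $n^{-1/2}$ can be beaten if and only if $d\le3$.

**Remark 4.** For torn $Q$, the parametrization $\epsilon_n=n^{-\beta}$, $m_n=n^{-\gamma}$ gives a two-parameter phase diagram:
$$\beta^*(\gamma)=\begin{cases}\min\{\frac12+\frac\gamma2,\,1\},&d=1,\\[2pt] \min\{\frac12+\frac\gamma4,\,\frac23\},&d=2,\\[2pt] \frac12,&d\ge3.\end{cases}$$

## 3 Asymptotic Analysis

This section states the four lemmas behind the theorems. All proofs are in Appendix A.

### 3.1 Preliminaries

All targets considered lie in a fixed ball, so their potentials are uniformly Lipschitz convex functions on $\mathbb R^d$. Under Assumption 1, we extend $\varphi'$ by $0$ to the left of $[0,1]$ and by $1$ to the right.

We use the following standard facts (Rockafellar, 1970, §§24–25). If convex functions $\varphi_k$ converge to $\varphi$ locally uniformly, their gradients converge almost everywhere, and
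$$x_k\to x,\quad y_k\in\partial\varphi_k(x_k),\quad y_k\to y\quad\Longrightarrow\quad y\in\partial\varphi(x). \tag{3}$$
By Arzelà–Ascoli and the uniqueness in Brenier's theorem, potentials normalized at $0$ converge locally uniformly when the targets converge weakly. Finally, $\partial\varphi(x)$ is the convex hull of the limits of gradients at $x$. Under Assumption 2, it therefore meets $K$ and lies in $\operatorname{conv}K$.

The first lemma uses the parametrization of Minty (1962).

**Lemma 1.** *Let $Q'$ have potential $\varphi$. Each $z$ can be written uniquely as $(1-\epsilon)X(z)+\epsilon Y(z)$ with $Y(z)\in\partial\varphi(X(z))$. Here $Y=\nabla\Phi$ for a convex $\Phi$ with $0\le D^2\Phi\le I/\epsilon$, and $Y_\#P_\epsilon^{Q'}=Q'$. The density of $P_\epsilon^{Q'}$ is $p(X)\det DX$. For every unit vector $e$, the likelihood ratio $\Lambda=dP_\epsilon^{Q'}/dP$ satisfies, $P$-almost everywhere,*
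$$-\epsilon\big(C\langle z\rangle^q+\Delta\Phi(z)\big)\ \le\ \Lambda(z)-1\ \le\ \epsilon\big(C-\partial_e^2\Phi(z)\big). \tag{4}$$

The power of (2) is controlled by
$$\mathcal E(Q',\epsilon)=\sup_{u\in\mathcal D,\ Pu>0}\frac{(Pu-P^{Q'}_\epsilon u)_+^2}{\ell(u)\,Pu}.$$

**Lemma 2.** *The deficit test has level at most $\alpha$. It detects any class on which $n\inf_{Q'}\mathcal E(Q',\epsilon_n)\to\infty$. For small $\eta$ and $\epsilon$, we have $\mathcal E(Q',\epsilon)\ge c\epsilon^2$ on $\mathcal N_\eta(Q)$ and on $\mathcal M_{\eta,m}(Q)$.*

### 3.2 Locating and hiding a void

A tear of $Q$ produces, for all nearby targets at once, a thin void close to a surface with bounded second derivatives. When $d=1$, the cube $\Omega$ below is a point.

**Lemma 3.** *Let $Q$ be torn. There are $\rho>0$ and a box $\Omega\times[-r,r]$, from any prescribed dense family, with the following property. For small $\eta,\epsilon$ and each $Q'\in\mathcal M_{\eta,m}(Q)$, there are intervals $I_s\subset[-r,r]$, $s\in\Omega$, such that:*

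*(a) the set $W=\{(s,t):t\in I_s\}$ satisfies $P_\epsilon^{Q'}(W)\le m$ and $|W|\le C(\epsilon+m)$;*

*(b) $\int_{I_s}\partial_t^2\Phi(s,t)\,dt=2\rho$ for every $s\in\Omega$;*

*(c) if $d\ge2$, some $f$ with $\|f\|_{C^{1,1}(2\Omega)}\le C$ satisfies $f(s)\in\overline{I_s}$ on three quarters of $\Omega$.*

For the lower bounds we draw a random target $Q_\xi$ from the class. Let $\xi'$ be an independent copy of $\xi$. The usual chi-square bound on total variation shows that the sum of the two errors of any test is at least
$$1-\tfrac12\Big(\mathbb E\exp\Big\{n\int(\Lambda_\xi-1)(\Lambda_{\xi'}-1)\,dP\Big\}-1\Big)^{1/2}. \tag{5}$$
We therefore need exponential moments for the overlap of two independent voids.

A *site* is a pair $(j,k)$ with $j\ge0$ and $k\in\mathbb Z^d$. Its *range* is $\{x:|2^jx-k|_\infty<1\}$. The *level-$j$ site of $x$* is $(j,k)$, where $k$ is a nearest lattice point to $2^jx$.

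**Lemma 4.** *Attach independent random vectors $\xi_{jk}$ to the sites, and fix a set $S_0\subset\mathbb R^d$ of at most two points. Let $\nu$ be a finite measure, $t\mapsto s(t)\in\mathbb R^d$ a measurable map, and $J\ge0$. Let $H(t)\ge0$ be a jointly measurable random function that depends only on the sites whose range contains $s(t)$. Suppose that, for deterministic functions $A_j\ge0$:*

- *$H(t)\le A_{J+1}(t)$;*
- *for $j\le J$, if the range of the level-$j$ site of $s(t)$ avoids $S_0$, then averaging $H(t)$ over that site alone gives at most $A_j(t)$, whatever the other variables are.*

*Put $L=\int H\,d\nu$ and*
$$\mathcal K=\int A_0\,d\nu+\sum_{j=1}^{J+1}\sup_x\int_{|s(t)-x|_\infty<2^{2-j}}A_j(t)\,d\nu(t).$$
*Then $\mathbb Ee^{\lambda L}\le(1-3\lambda\mathcal K)^{-1}$ for $0\le\lambda<1/(3\mathcal K)$.*

## 4 Discussion

**Comparison with existing methods.** Hur and Liang's test has power tending to $\alpha$ when $\sqrt n\,\epsilon_n\to0$, and they note that this does not require a Lipschitz map. Theorem 1 shows that $n^{-1/2}$ is the optimal rate for unknown targets far beyond the Lipschitz case, namely for all $\sigma>1/2$. For $\sigma<1/2$, their test loses a power of $n$. Unlike in the Gaussian sparse mixture model, adaptation here can have a polynomial price.

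**What remains open.** The rates for torn targets are sharp in order for $d\ne3$. Logarithmic gaps remain for $d=3$, for nonconvex planar targets that are not torn, and for general targets in Theorem 1. We do not identify constants or limiting errors on the boundary. For $d\ge2$, we have not treated the finer classes $\mathcal N_\eta(Q)$. Finally, only finitely many $u$ can trigger (2) for a given $n$, but we make no claim that the slab scan is computationally efficient.

## A Proofs

### A.1 Proof of Lemma 1

Let $\Phi$ be the convex conjugate of $(1-\epsilon)\varphi^*+\epsilon|\cdot|^2/2$. That function is $\epsilon$-strongly convex, so $Y=\nabla\Phi$ exists and is $1/\epsilon$-Lipschitz. The equation $y=Y(z)$ is equivalent to $z\in(1-\epsilon)\partial\varphi^*(y)+\epsilon y$, which gives the decomposition. We also record that
$$\Phi=(1-\epsilon)\varphi(X)+\epsilon|Y|^2/2,\qquad DX=\frac{I-\epsilon D^2\Phi}{1-\epsilon}. \tag{6}$$
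For almost every $x$, the only preimage of $x$ under $X$ is $(1-\epsilon)x+\epsilon\nabla\varphi(x)$, and $Y$ equals $\nabla\varphi(x)$ there. This gives $Y_\#P_\epsilon^{Q'}=Q'$, and the area formula gives the density.

The eigenvalues of $\epsilon D^2\Phi$ lie in $[0,1]$, so
$$1-\epsilon\Delta\Phi\le\det(I-\epsilon D^2\Phi)\le1-\epsilon\,\partial_e^2\Phi .$$
It remains to show that $-C\epsilon\langle z\rangle^q\le\log\{p(X)/p(z)\}\le C\epsilon$.

Under Assumption 1, $z\in[0,1]$ implies $X\in[0,1]$ and $|X-z|\le\epsilon$, which suffices. Under Assumption 2, convexity gives $V(z)-V(X)\le\epsilon(V(Y)-\inf V)\le C\epsilon$. Also, $X$ is a convex combination of $z$ and $2z-Y$, with weight $\epsilon/(1-\epsilon)$ on the latter. Hence $V(X)-V(z)\le2\epsilon(V(2z-Y)-\inf V)\le C\epsilon\langle z\rangle^q$. ∎

### A.2 Proof of Lemma 2

Under $H_0$, the Chernoff bound for $[0,1]$-valued variables gives $\mathbb P(P_nu<Pu-t)\le e^{-nt^2/(2Pu)}$. Summing over $\mathcal D$ proves the level.

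Let $\delta=Pu-P_\epsilon^{Q'}u>0$. If $n\delta^2\ge8Pu\,(\ell(u)+\log(1/\alpha))$, the square root in (2) is at most $\delta/2$. By Chebyshev's inequality, the Type II error is then at most $4Pu/(n\delta^2)$. This proves the second claim.

For the last claim, let $\varphi$ be the potential of $Q$. The field $\nabla\varphi-\mathrm{Id}$ is nonzero in $L^2(P)$. By truncation and mollification, it is an $L^2(P)$ limit of gradients of $C_c^\infty$ functions. So some $u$ of the first type has $\int\nabla u\cdot(\nabla\varphi-\mathrm{Id})\,dP<0$. For small $\eta$, stability of potentials keeps this integral below $-c$ when $Q$ is replaced by any $Q'$ in the class. Taylor's formula gives $Pu-P_\epsilon^{Q'}u\ge c\epsilon-C\epsilon^2$. ∎

### A.3 Proof of Lemma 3

**Step 1: the box.** Let $\varphi$ be the potential of $Q$. Suppose that $\partial\varphi(x_0)=[y_0,y_1]$ contains a point $y_*\notin K$, which we may take in the relative interior. Put $e=(y_1-y_0)/|y_1-y_0|$. Choose $\rho>0$ with $\operatorname{dist}(y_*,K\cup\{y_0,y_1\})>3\rho$, and let $c_\pm=y_*\cdot e\pm\rho$.

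Use coordinates $(s,t)$ centered at $x_0$, with $t$ along $e$. For small $r$, and then a small enough cube $\Omega$, every subgradient $y$ of $\varphi$ at a point of the box satisfies
$$\begin{gathered}y\cdot e\notin[c_-,c_+]\quad\text{or}\quad\operatorname{dist}(y,K)>\rho,\\ y\cdot e>c_+\ \text{ on the face }t=r,\qquad y\cdot e<c_-\ \text{ on the face }t=-r.\end{gathered} \tag{7}$$
Indeed, by (3), $y$ is within $\rho$ of the segment, so $y\cdot e\in[c_-,c_+]$ forces $|y-y_*|<2\rho$. The second line holds at $x_0\pm re$ by monotonicity of $\partial\varphi$, and nearby by (3).

Failure of (7) is a closed condition. By (3), property (7) therefore survives a small perturbation of the box and its axis $e$, so the box can be taken from the dense family. For the same reason, it survives replacing $\varphi$ by a locally uniformly close convex function. By (6) and stability of potentials, it holds for the function $\Phi$ of every $Q'\in\mathcal M_{\eta,m}(Q)$ once $\eta\le\rho$ and $\epsilon$ are small.

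**Step 2: the void.** Let $I_s=\{t\in[-r,r]:c_-<\partial_t\Phi(s,t)<c_+\}$. Since $\partial_t\Phi$ is Lipschitz and nondecreasing in $t$, this is an interval and (b) holds. By (7), $Y(W)$ avoids $K^\eta$, so $P_\epsilon^{Q'}(W)\le m$. Integrating $\Lambda\le1+C\epsilon$ over the complement of $W$ gives $P(W)\le m+C\epsilon$. As $p$ is bounded below on the box, (a) follows.

**Step 3: the surface.** The functions
$$g_\pm(s)=\min_{|t|\le r}\{\Phi(s,t)-c_\pm t\}$$
are convex and $C$-Lipschitz on $\mathbb R^{d-1}$. For $s\in\Omega$, the minima are attained at the endpoints $t_\pm$ of $I_s$. Using each minimizer as a competitor in the other problem gives
$$t_-\le\frac{g_-(s)-g_+(s)}{2\rho}\le t_+ .$$

For $g=g_\pm$ and a large constant $N$, apply the regularization of Lasry and Lions (1986):
$$v(x)=\max_s\{g(s)-\tfrac N2|s-x|^2\},\qquad \tilde g(s)=\min_x\{v(x)+\tfrac N2|s-x|^2\}.$$
The function $v$ is a supremum of translates of $g$ minus constants, so it is convex and $C$-Lipschitz. Thus its Moreau envelope $\tilde g$ is $C$-Lipschitz with $0\le D^2\tilde g\le NI$, and the minimizing $x$ is a $1$-Lipschitz function of $s$. Also $\tilde g\ge g$.

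Given $x\in\Omega$, a maximizer $s$ in the definition of $v(x)$ lies within $C/N$ of $x$. It satisfies $\tilde g(s)=g(s)$, with $x$ as the minimizer. Hence a $1$-Lipschitz image of $\{\tilde g=g\}\cap\Omega^{C/N}$ covers $\Omega$, and that set has measure at least $|\Omega|$. For large $N$ it follows that
$$|\Omega\cap\{\tilde g\ne g\}|\le|\Omega^{C/N}\setminus\Omega|\le|\Omega|/8 .$$
Take $f=(\tilde g_--\tilde g_+)/(2\rho)$. Its first two derivatives are bounded and it takes a value in $[-r,r]$ on $\Omega$, so (c) holds. ∎

### A.4 Proof of Lemma 4

Fix $t_1,\dots,t_N$. Let $r_i$ be the sup-norm distance from $s(t_i)$ to $S_0\cup\{s(t_1),\dots,s(t_{i-1})\}$, with $r_i=\infty$ if this set is empty. Let $j_i$ be the least $j\in\{0,\dots,J\}$ with $2^{1-j}\le r_i$, or $J+1$ if there is none.

If $j_i\le J$, the range of the level-$j_i$ site of $s(t_i)$ avoids $S_0$ and all earlier points. So $H(t_1),\dots,H(t_{i-1})$ do not depend on that site, and we may average over it first. If $j_i=J+1$, we use the deterministic bound. In both cases,
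$$\mathbb E\prod_{k\le i}H(t_k)\le A_{j_i}(t_i)\ \mathbb E\prod_{k<i}H(t_k).$$

When $j_i=j\ge1$, the point $s(t_i)$ is at distance less than $2^{2-j}$ from one of at most $i+1$ given points. Therefore $\int A_{j_i}(t_i)\,d\nu(t_i)\le3i\mathcal K$, whatever $t_1,\dots,t_{i-1}$ are. Integrating in the order $t_N,\dots,t_1$ gives $\mathbb EL^N\le N!\,(3\mathcal K)^N$. Summing the exponential series finishes the proof. ∎

### A.5 Proof of Proposition 1

(a) If $K$ is convex, it contains every $\partial\varphi(x)$.

Suppose instead that $K$ is a disjoint union of nonempty compact sets $K_0,K_1$. The closed sets $E_i=\{x:\partial\varphi(x)\cap K_i\ne\emptyset\}$ cover $\mathbb R^d$. Both have nonempty complements, since each $K_i$ has positive mass. Every segment joining the two complements meets $E_0\cap E_1$. Projecting along a family of parallel segments gives $\mathcal H^{d-1}(E_0\cap E_1)>0$.

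The set $\{x:\dim\partial\varphi(x)\ge2\}$ is countably $(d-2)$-rectifiable, hence $\mathcal H^{d-1}$-null (Alberti, Ambrosio and Cannarsa, 1992). So some $\partial\varphi(x)$ is a segment meeting both $K_0$ and $K_1$. Such a segment cannot lie in $K$.

(b) Suppose $Q$ is not torn. If $K$ lies in a line, it is convex by (a) and there is nothing to prove. Otherwise let $O$ be the interior of $\operatorname{conv}K$, so that $O\subset\operatorname{dom}\varphi^*\subset\overline O$.

Put $\Sigma=\{x:\partial\varphi(x)\not\subset K\}$. For $x\in\Sigma$, the subdifferential is neither a point nor a segment, so it has interior. These interiors are disjoint, and hence $\Sigma$ is countable.

Let $y\in\overline O\setminus K$, and let $B$ be an open disc about $y$ that avoids $K$. On the connected set $B\cap O$, the map $\partial\varphi^*$ is upper semicontinuous with nonempty compact convex values. Its image is therefore a connected subset of $\Sigma$, that is, a single point $x$. Thus $B\cap\overline O\subset\partial\varphi(x)$.

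If $y$ lay on the boundary of $O$, with outer normal $e$, then $y\in\partial\varphi(x+te)$ for all $t\ge0$. This contradicts the countability of $\Sigma$. So $y\in O$, and $y$ is interior to $\partial\varphi(x)$.

The bounded set $\operatorname{conv}K\setminus K$ is now both open and closed in $\mathbb R^2\setminus K$. It is empty if the latter is connected. ∎

### A.6 Proof of Theorem 1

Cutting intervals at quantiles shows that $\omega(h)>0$ and $\omega(kh)\le k\omega(h)$ for $k\in\mathbb N$. The map $Y$ of Lemma 1 is nondecreasing from $[0,1]$ onto $[0,1]$.

**Part (i).** Fix $Q'\in\mathcal N_\eta(Q)$ and $h=2^{-j}$. Choose an open interval $I$ with $Q(I)\le h$ and length $w=\frac12\min\{\omega(h),h/\epsilon\}$, so that $\kappa_j=2\epsilon w/\sqrt h$. The interval $W=Y^{-1}(I)$ satisfies $c|X(W)|\le P_\epsilon^{Q'}(W)=Q'(I)\le2h$. Hence
$$|W|=(1-\epsilon)|X(W)|+\epsilon w\le Ch .$$
Some dictionary interval containing $W$ has an indicator $u$ with $Pu\le Ch$ and $\ell(u)\le C(j+1)$. By (4),
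$$Pu-P_\epsilon^{Q'}u\ge\epsilon(cw-Ch).$$
If $w/h$ exceeds a large constant, this gives $\mathcal E(Q',\epsilon)\ge c\kappa_j^2/(j+1)$. Otherwise $\kappa_j\le C\epsilon$, and the last claim of Lemma 2 gives the same bound. Lemma 2 now proves (i).

**Part (ii).** Fix a smooth $b:\mathbb R^d\to[0,1]$, supported in $(-1,1)^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. Let $\xi_{jk}$ be independent and uniform on $[-1,1]$, and put
$$\theta_\xi(x)=x+\sum_{j\ge1}a_j2^{-j}\sum_{k=1}^{2^j-1}\xi_{jk}\,b(2^jx-k),\qquad a_j=\frac{c\,\kappa_j}{\sum_i\kappa_i}.$$
Let $F,G$ be the distribution functions of $P,Q$, and let $S=F^{-1}\circ G$. For small $c$, the map $F\circ\theta_\xi\circ F^{-1}$ is a bijection of $[0,1]$ with derivative in $[1-\eta,1+\eta]$. So $F\circ\theta_\xi\circ S$ is the distribution function of some $Q_\xi\in\mathcal N_\eta(Q)$.

The corresponding map $Y_\xi$ has the right inverse $y\mapsto(1-\epsilon)\theta_\xi(S(y))+\epsilon y$. By (4), $|\Lambda_\xi-1|\le C\epsilon(1+Y_\xi')$. Since $\int_0^1Y'_\xi=1$, a change of variables gives
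$$\int(\Lambda_\xi-1)(\Lambda_{\xi'}-1)\,dP\le C\epsilon^2(1+L),\qquad L=\int_0^1Y'_{\xi'}\big((1-\epsilon)\theta_\xi(S(y))+\epsilon y\big)\,dy. \tag{8}$$
We use a Borel version of $Y'_{\xi'}$ with values in $[0,1/\epsilon]$.

Condition on $\xi'$. We apply Lemma 4 to the integrand of $L$, with $\nu$ Lebesgue measure, $s=S$, $S_0=\{0,1\}$ and $A_{J+1}=1/\epsilon$. Two estimates are needed.

First, $Y_{\xi'}$ increases by at most $C\omega(2^{-j})$ over any interval of length $2^{-j}$. This is because the interior of the image has $Q_{\xi'}$-mass at most $C2^{-j}$ by Lemma 1, and $Q\le2Q_{\xi'}$. A level-$j$ site whose range avoids $S_0$ spreads the argument of $Y'_{\xi'}$ uniformly over an interval of length between $a_j2^{-j}$ and $2^{-j}$. So we may take $A_j=C2^j\omega(2^{-j})/a_j$.

Second, $\{y:|S(y)-x|<2^{2-j}\}$ is an interval whose interior has $Q$-mass at most $C2^{-j}$. Its length is at most $C\omega(2^{-j})$.

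Together these give
$$\epsilon^2\mathcal K\le C\sum_{j\le J}\frac{\epsilon^22^j\omega(2^{-j})^2}{a_j}+C\epsilon\,\omega(2^{-J}). \tag{9}$$
Let $J+1$ be the first $j$ with $\epsilon\omega(2^{-j})>2^{-j}$. The numerators in (9) are then $\kappa_j^2$, and the last term is at most $C2^{-J}=2C\kappa_{J+1}^2$. If there is no such $j$, take $J$ so large that $2^{-J}\le\kappa_0^2$. In both cases $\epsilon^2\mathcal K\le C(\sum_j\kappa_j)^2$.

The hypothesis thus gives $n\epsilon^2(1+\mathcal K)\to0$. By (8) and Lemma 4, the bound (5) tends to $1$. ∎

**The claim in Remark 2.** Let $Q'$ be carried by a Lebesgue null set $N$. The set $A=[0,1]\setminus Y^{-1}(N)$ has $P_\epsilon^{Q'}(A)=0$. It also satisfies $\int_AY'=1$, so $|A|\ge\epsilon$. The test that rejects when $A$ contains no observation has total error at most $e^{-cn\epsilon}$.

### A.7 Proof of Theorem 2

Write $h=\epsilon+m$.

**Part (i).** The first statement is Lemma 2. For torn $Q$, we show that $\mathcal E(Q',\epsilon)\ge c\epsilon^2/\overline\tau_d(h)$. By Lemma 2, we may assume that $d\le3$ and $h$ is small.

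If $d=1$, cover the interval $W$ of Lemma 3 by a dictionary interval with $Pu\le Ch$ and $\ell(u)\le C\log(e/h)$. By (4) and Lemma 3(b), its deficit is at least $\epsilon(c-Ch)$, which gives the bound.

Let $d\in\{2,3\}$. The $i$-th frequency block has dimension at most $C2^{i(d-1)}$. Covering it to accuracy $2^{-l}2^{i-j-1}$ shows that
$$\log\#\mathcal G_{j,l}\le C\sum_{i\le j}2^{i(d-1)}(j-i+1)\le C2^{j(d-1)} .$$

Multiply the function $f$ of Lemma 3 by a fixed smooth cutoff that equals $1$ on $\Omega$ and is supported inside $2\Omega$. Parseval's identity gives $\sum_i16^i\|f_i\|_2^2\le C$. Hence
$$B_j=\sup_i2^{-|i-j|}4^i\|f_i\|_2\qquad\text{satisfies}\qquad\sum_jB_j^2\le C .$$
Suppose that $w=2^{-l}\ge\max\{h,4^{-j}B_j\}$. Then $\|f_i\|_2\le w8^{j-i}$ for $i\le j$, and $\|f_i\|_2\le w2^{j-i}$ for $i>j$. So some $g\in\mathcal G_{j,l}$ has $\|f-g\|_2\le2w$.

By Markov's inequality and Lemma 3(a), for a large constant $M$, both $|f(s)-g(s)|$ and $|I_s|$ are at most $Mw/2$ on three quarters of $\Omega$. By Lemma 3(c), the slab of half-width $Mw$ about $g$ contains $I_s$ for at least half of $\Omega$. Its indicator $u$ has $Pu\le Cw$. By (4) and Lemma 3(b), its deficit is at least $\epsilon(c-Cw)$. For small $w$, therefore,
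$$\mathcal E(Q',\epsilon)\ge\frac{c\,\epsilon^2}{w\,(2^{j(d-1)}+\log l)} .$$

For $d=2$, choose $4^{-j}\asymp h$ and $w\asymp h$. The denominator is at most $C\sqrt h$.

For $d=3$, let $N=\lfloor\frac18\log_2(1/h)\rfloor$. Some $j\in[N,2N]$ has $B_j\le C/\sqrt N$. Choose $w\asymp4^{-j}/\sqrt N$, which is admissible because $4^{-j}\ge\sqrt h$. The denominator is at most $C/\sqrt N$. This proves (i).

**The first row in Remark 3.** Let $m=0$. Lemma 3(b) and $\partial_t^2\Phi\le1/\epsilon$ give $P(W)\ge c\epsilon$, while $P_\epsilon^{Q'}(W)=0$. So a known $Q'$ is detectable when $n\epsilon\to\infty$. Conversely, (4) bounds the total variation distance between $P$ and $P^{Q'}_\epsilon$ by $C\epsilon$, so detection is impossible when $n\epsilon\to0$.

**Part (ii).** *Step 1: the random target.* Choose $Q_0$ with distinct atoms $y_1,\dots,y_N\in K$ and $W_2(Q_0,Q)<\eta/2$. Its potential has the form $\max_i(y_i\cdot x-b_i)$. Take weights $a_j\ge0$ with $\sum_ja_j\le1$, independent uniform variables $\xi_{ijk}$ on $[-1,1]$, and the bump $b$ of Section A.6. Define
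$$g_i(x)=c\,\langle x\rangle^{-3}\sum_{j\ge0}a_j4^{-j}\sum_{k\in\mathbb Z^d}\xi_{ijk}\,b(2^jx-k),$$
$$\phi_i(x)=y_i\cdot x-b_i+\delta\langle x\rangle+\delta g_i(x).$$
Fix $c$ so that $g_i$ and its first two derivatives are bounded by $\langle x\rangle^{-3}$. Since $D^2\langle x\rangle\ge\langle x\rangle^{-3}I$, we have
$$0\le D^2\phi_i\le2\delta I,\qquad|\nabla\phi_i-y_i|\le2\delta .$$
Let $\varphi_\xi=\max_i\phi_i$ and $\mu=\delta m$. Let $Q_\xi$ be the target whose potential has conjugate $\varphi_\xi^*+\mu|\cdot|^2/2$.

Put
$$\Sigma_\xi(t)=\{x:|\phi_i(x)-\phi_{i'}(x)|\le t\text{ for some }i\ne i'\}.$$
For small $\delta$, the derivative of $\phi_i-\phi_{i'}$ in the direction of $y_i-y_{i'}$ is at least $|y_i-y_{i'}|/2$. So the part of $\Sigma_\xi(t)$ belonging to this pair meets each line in that direction in length at most $Ct$. Log-concavity gives $p(x)\le Ce^{-c|x|}$, and hence $P(\Sigma_\xi(t))\le Ct$, uniformly for small $\delta$.

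The transport map of $Q_\xi$ at $x$ is a subgradient of $\varphi_\xi$ at a point within $C\mu$ of $x$. It therefore lies in $(\operatorname{conv}K)^{2\delta}$, and it lies in $K^{2\delta}$ unless $x\in\Sigma_\xi(C\mu)$. This exceptional set has probability at most $C\delta m$. As $\delta\to0$, the potentials converge locally uniformly to that of $Q_0$, uniformly in $\xi$, $m$ and the weights. We may thus fix $\delta$ so that $Q_\xi\in\mathcal M_{\eta,m}(Q)$ always.

*Step 2: the likelihood ratio.* For $Q_\xi$, the function $\Phi$ is the conjugate of $(1-\epsilon)\varphi_\xi^*+h'|\cdot|^2/2$, where $h'=\epsilon+(1-\epsilon)\mu\asymp h$. Thus $D^2\Phi\le I/h'$. Moreover $\nabla\Phi(z)\in\partial\varphi_\xi(x(z))$ for the $2$-Lipschitz map
$$x(z)=\frac{z-h'\nabla\Phi(z)}{1-\epsilon}.$$
Let $U_\xi=(1-\epsilon)\Sigma_\xi(C_1h)$ for a large constant $C_1$. If $z\notin U_\xi$, then $\varphi_\xi$ coincides with a single $\phi_i$ near $x(z)$, and $D^2\Phi(z)\le CI$. So (4) gives
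$$|\Lambda_\xi(z)-1|\le C\epsilon\big(\langle z\rangle^q+h^{-1}\mathbf 1_{U_\xi}(z)\big).$$
The bound on line sections in Step 1 also gives, for each fixed $q$ and all $x\in\mathbb R^d$ and $t\in(0,\infty]$,
$$\int_{U_\xi\cap B(x,t)}\langle z\rangle^q\,dP\le Ch\min\{t,1\}^{d-1}. \tag{10}$$
Consequently,
$$\int(\Lambda_\xi-1)(\Lambda_{\xi'}-1)\,dP\le C\epsilon^2(1+L),\qquad L=h^{-2}P(U_\xi\cap U_{\xi'}).$$

*Step 3: the overlap.* Condition on $\xi'$ and apply Lemma 4 with
$$\nu=h^{-1}P|_{U_{\xi'}},\qquad s(z)=z/(1-\epsilon),\qquad H=h^{-1}\mathbf 1_{U_\xi},\qquad S_0=\emptyset .$$
Take $A_{J+1}=1/h$. The level-$j$ site of $s(z)$ spreads the values $\phi_i(s(z))$ independently and uniformly over intervals of length at least $c\langle z\rangle^{-3}a_j4^{-j}$. So we may take $A_j=C\langle z\rangle^34^j/a_j$. Choose $J$ with $4^{-J}\asymp h$. By (10),
$$\mathcal K\le C\sum_{j\le J}\frac{2^{j(3-d)}}{a_j}+Ch^{(d-3)/2}. \tag{11}$$
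Set $a_j=0$ for $j>J$. For $j\le J$, take
$$a_j=\tfrac14\,2^{(j-J)/2}\ \ (d=2),\qquad a_j=\tfrac1{J+1}\ \ (d=3),\qquad a_j=\tfrac14\,2^{-j/2}\ \ (d\ge4).$$
In each case $1+\mathcal K\le C/\underline\tau_d(h)$. Lemma 4 and (5) prove (ii) for $d\ge2$.

For $d=1$, take $a_0=1$. Then $L\le C/h$ and $\mathbb EL\le C$, the latter by averaging over the level-$0$ site. Convexity of the exponential gives
$$\mathbb Ee^{\lambda L}\le1+Ch\,(e^{C\lambda/h}-1).$$
This tends to $1$ for $\lambda=Cn\epsilon^2=o(h\log(e/h))$, and (5) applies again.

**Part (iii).** Here a single target suffices. If $K$ is convex, mollify $\varphi$ at a small fixed scale. The new gradient lies in $K$ and is Lipschitz, and the new target belongs to $\mathcal M_{\eta,0}(Q)$. By (4), $\int(\Lambda-1)^2dP\le C\epsilon^2$, and (5) applies.

Now let $d=2$ and suppose $Q$ is not torn. Consider the compact set
$$E=\{y\in\operatorname{conv}K:\operatorname{dist}(y,K)\ge\eta/2\}.$$
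By Proposition 1(b), there are $r>0$ and distinct points $x_1,\dots,x_N$ such that each $y\in E$ has $\overline B(y,r)\subset\partial\varphi(x_i)$ for some $i$. We mollify with a radius that vanishes at these points.

Identify $\mathbb R^2$ with $\mathbb C$, let $\chi$ be a smooth probability density supported in the unit disc, and put
$$\zeta(x)=\frac{\prod_i(x-x_i)}{(1+|x|^2)^{N+1}},\qquad \varphi_\delta(x)=\int\varphi\big(x+\delta v\zeta(x)\big)\chi(v)\,dv+C_0\delta\langle x\rangle .$$
The functions $\zeta$ and $D\zeta$ are bounded, and $|D^2\zeta|\le C\langle x\rangle^{-3}$. For smooth $\varphi$, the chain rule bounds the Hessian of the integral below by $-C\delta\langle x\rangle^{-3}I$, where $C$ depends on $\varphi$ only through its Lipschitz constant. By approximation, $\varphi_\delta$ is convex for large $C_0$.

For $x\notin\{x_1,\dots,x_N\}$, we have $\nabla\varphi_\delta(x)=\bar y+O(\delta)$, where
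$$\bar y=\int\nabla\varphi\big(x+\delta v\zeta(x)\big)\chi(v)\,dv\in\operatorname{conv}K .$$
Suppose that $\bar y\in E$, with $\overline B(\bar y,r)\subset\partial\varphi(x_i)$. Monotonicity gives
$$(\nabla\varphi(x')-\bar y)\cdot\frac{x'-x_i}{|x'-x_i|}\ge r\qquad\text{for almost every }x'.$$
Since $|\zeta(x)|\le C|x-x_i|$, these unit vectors vary by at most $C\delta$ over the points $x'=x+\delta v\zeta(x)$. Averaging yields $0\ge r-C\delta$, which is false for small $\delta$. Hence $\nabla\varphi_\delta\in K^\eta$ almost everywhere. Also $\varphi_\delta\to\varphi$ locally uniformly. So we may fix $\delta$ such that $(\nabla\varphi_\delta)_\#P\in\mathcal M_{\eta,0}(Q)$.

In the integral for $\nabla\varphi_\delta$, substitute $x'=x+\delta v\zeta(x)$ and differentiate the resulting kernel. This gives
$$|D^2\varphi_\delta(x)|\le\frac C{|\zeta(x)|}\le C\langle x\rangle^q+\sum_i\frac C{|x-x_i|}.$$
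For this target, $X$ is $2$-Lipschitz, $|X(z)-x_i|\ge|z-x_i|-C\epsilon$, and $Y=\nabla\varphi_\delta(X)$ wherever $X$ avoids the $x_i$. Together with $D^2\Phi\le I/\epsilon$ and (4), this gives
$$|\Lambda(z)-1|\le C\epsilon\langle z\rangle^q+C\sum_i\min\Big\{1,\frac{\epsilon}{|z-x_i|}\Big\}.$$
Therefore $\int(\Lambda-1)^2dP\le C\epsilon^2\log(1/\epsilon)$, and (5) completes the proof. ∎

**Remark 5.** The exponents in Remarks 1 and 3 do not improve if consistency is required only at each fixed target. Take $a_j=c(j+1)^{-2}$ for all $j$ in the two random constructions, with $m=0$. The priors then do not depend on $n$, and (9) and (11) lose only powers of $\log(1/\epsilon)$. When $\epsilon_n=n^{-\beta}$ with $\beta$ above the stated exponent, the prior-averaged power of any level-$\alpha$ test is at most $\alpha+o(1)$. By dominated convergence, its power fails to tend to $1$ at some fixed target in the class. In the cases covered by Theorem 2(iii), the target was fixed to begin with.
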